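# Bounding the Return on Risk Capital Through Random Betrayal

Claude

*Autonomous unpublished manuscript*

## Abstract

Roman, Dennis, Critch and Russell quantified how much an $\epsilon$-safe policy must give up against a partner who rewards cooperation. We give a shorter proof of their trade-off. An opponent who betrays at a suitable constant rate makes cooperation at best a fair bet, and the bound follows from one telescoping sum. The published statement is false as printed: its inequality needs three conventions that its proof uses tacitly, and the bound is not attained exactly. Under those conventions we prove the inequality with a smaller error term. We also identify an optimal $\epsilon$-safe policy, which meets the bound up to an additive constant when mixed actions are observed.

**Keywords:** Social Dilemmas; Repeated Games; Safety; Risk Capital

## 1 Introduction

An agent that cooperates in a repeated social dilemma can be betrayed. If it may lose at most $\epsilon$, it must begin cautiously and finance further cooperation from its winnings. The main theorem of Roman et al. [1, Proposition 5] says that this caution costs about $\log_\Phi(1/\epsilon)$ rounds of cooperation, where $\Phi$ generalizes the golden ratio.

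Their proof bounds each cooperation probability by an auxiliary sequence, derives a second-order recurrence, bounds its solution by induction, and sums a truncated geometric series. We replace these four steps by a single opponent, which behaves like the friendly partner but turns hostile with probability $1-1/\Phi$ before each round. No policy profits against this opponent on average, and a safe policy loses at most $\epsilon$ when betrayed. It therefore cannot win much when it is not betrayed.

The theorem cannot be proved word for word, because it has counterexamples. We prove a strengthening of the inequality that the original argument aims at, together with a corrected tightness claim. We then show that none of our corrections can simply be dropped.

### 1.1 Literature Review

The notion of $\epsilon$-safety is due to McCracken and Bowling [2]. Ganzfried and Sandholm [3] showed that an agent stays safe if it risks only its expected winnings, and the policy of Section 4 is their rule applied to cooperation. Müller et al. [4] combine constant risk with low regret in zero-sum games.

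Gradually rising cooperation appears in the raise-the-stakes strategy of Roberts and Sherratt [5], and in Watson's model [6] of partners who start small and choose when to betray.

The closest work is [1], and we know of no later proof or correction. We take from it the model, the constant $\Phi$, the extremal cooperation schedule, and the idea of an adversary who acts friendly before defecting. Proving a bound against a randomized adversary is a standard method, usually associated with Yao [7], and our last step is a form of Markov's inequality. Our contribution is the choice of adversary. No outside result is used in the proofs.

### 1.2 Paper Outline

Section 2 fixes the model and recalls the published claim. Section 3 proves the trade-off, and Section 4 proves its tightness. Section 5 contains the counterexamples, which the proofs do not depend on.

## 2 Mathematical Preliminaries

The stage game has reward $R$, punishment $P$, sucker payoff $S$ and temptation $\theta$. As in [1], defection is safe, with $R>P>S$ and $\theta\ge P$, so the minimax value is $P$. We subtract $P$ from every payoff and write $c=P-S$. If we cooperate with probability $a$ and the opponent with probability $b$, our expected payoff is
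$$u(a,b)=abR+(1-a)b\,\theta-a(1-b)c .$$
In particular, $u(a,b)\ge u(a,0)=-ca$.

Moves are simultaneous, and the rounds are $t=0,\dots,T$ with $T\ge1$, as in the sums of [1]. A policy may use anything observed in earlier rounds. It is *$\epsilon$-safe* if its expected total reward is at least $-\epsilon$ against every opponent.

A *policy-conditioned belief* $p^C$ assigns an opponent $p^C(\pi)$ to each policy $\pi$. Against that opponent, let $\alpha_t$ be the probability that $\pi$ cooperates in round $t$, with $\alpha_{-1}=0$, and let $r_t$ be its reward. Define
$$G_k=\sum_{t=0}^kE[r_t],\qquad V^C(\pi)=G_T,\qquad \overline V^C=\sup_\pi V^C(\pi).$$
The hypothesis of [1] is that, for some $d>0$,
$$E[r_t]\le d\,\alpha_{t-1}\quad\text{for all }t. \tag{1}$$

Let $\Phi=\frac12\big(1+\sqrt{1+4d/c}\big)$, so that $c\,\Phi(\Phi-1)=d$. For $0<\epsilon\le1$, let $I=\min\{\lceil-\log_\Phi\epsilon\rceil,T\}$. The published claim is that, when cooperation is socially optimal, every $\epsilon$-safe policy satisfying (1) obeys
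$$\overline V^C-V^C(\pi)\ \ge\ \frac IT\,\overline V^C-d\epsilon\,\frac{\Phi^{I+1}-1}{\Phi-1}, \tag{2}$$
and that some $\epsilon$-safe policy makes (2) tight when (1) is an equality.

The proof in [1] relies on three conventions that its statement omits.

- **Baseline.** It discards the minimax payoff of the early rounds. This amounts to $P=0$, which we have arranged.
- **Unit.** Its base case replaces $\epsilon/c$ by $\epsilon$. This amounts to $c=1$. We keep $c$ general.
- **Rate.** It invokes social optimality to replace the bound $d$ on each late reward by $\overline V^C/T$. We need only the consequence
$$E[r_t]\le \overline V^C/T\quad\text{for all }t. \tag{3}$$

## 3 The Trade-Off Through Random Betrayal

Suppose the opponent stays loyal with probability $q$ in each round. Cooperating now costs $c$ if it betrays immediately, which has probability $1-q$. It returns at most $d$ if the opponent stays loyal in this round and the next, which has probability $q^2$. The two balance when $c(1-q)=dq^2$, that is, when $q=1/\Phi$.

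**Proposition 1.** *Let $\pi$ be $\epsilon$-safe and satisfy (1). For every $k\in\{0,\dots,T\}$,*
$$G_k\le\epsilon\,(\Phi^{k+1}-1).$$
*If $\pi$ also satisfies (3), then*
$$\overline V^C-V^C(\pi)\ \ge\ \frac kT\,\overline V^C-\epsilon\,(\Phi^{k+1}-1). \tag{4}$$

*Proof.* Let $q=1/\Phi$. Consider an opponent that follows $p^C(\pi)$, except that before each round, independently with probability $1-q$, it switches to defecting forever. Let $X$ be the expected reward of $\pi$ against it in rounds $0,\dots,k$.

In round $t$, the opponent is still loyal with probability $q^{t+1}$, and $\pi$ then expects at most $d\alpha_{t-1}$. It has just switched with probability $q^t(1-q)$, and $\pi$, which cannot have seen this yet, then expects $-c\alpha_t$. Otherwise it switched earlier, and $\pi$ receives at most $0$. Since $c(1-q)=dq^2$,
$$X\le d\sum_{t=0}^k\big(q^{t+1}\alpha_{t-1}-q^{t+2}\alpha_t\big)=-dq^{k+2}\alpha_k\le0. \tag{5}$$

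With probability $q^{k+1}$ the opponent is loyal through round $k$, and $\pi$ expects $G_k$. Given a switch in any round $t\le k$, it expects at least $-\epsilon$, because it is $\epsilon$-safe and the rounds after $k$ pay at most $0$. Thus
$$X\ge q^{k+1}G_k-(1-q^{k+1})\,\epsilon. \tag{6}$$

Together, (5) and (6) give the first claim. By (3), the remaining rounds add at most $(1-k/T)\overline V^C$, which gives (4). ∎

To recover the published inequality, take $k=I$ and note that
$$d\epsilon\,\frac{\Phi^{I+1}-1}{\Phi-1}=c\,\Phi\cdot\epsilon\,(\Phi^{I+1}-1).$$
So **(4) implies (2) whenever $c\Phi\ge1$**. In the unit $c=1$, our error term is smaller by a factor of $\Phi$. Unlike (2), inequality (4) is unaffected by rescaling the payoffs.

Condition (3) costs nothing in the two settings that [1] singles out.

- **Equality in (1).** If (1) is an equality for every policy, then constant cooperation is optimal and $\overline V^C=dT$. So (3) follows from (1).
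- **The threshold belief.** The belief with $\beta=\beta^-=0$ and $x=1$ in [1] defects until some $\alpha_t$ has reached $1$. If $\epsilon<c$, an $\epsilon$-safe policy never triggers it, so $E[r_t]\le0\le\overline V^C/T$. If $\epsilon=c=1$, then $I=0$ and (2) is trivial.

## 4 Reinvesting All Risk Capital

We now turn to tightness. The extremal schedule of [1] is computed from expected rewards, so we assume in this section that the opponent's cooperation probability $\beta_t$ is revealed after round $t$. As in [1], the belief responds to a policy by prescribing these probabilities: $p^C(\pi)$ is a deterministic sequence $\beta_0,\dots,\beta_T$.

Let $\overline\pi$ start with capital $w_0=\epsilon$ and cooperate with probability $a_t$, where
$$a_t=\min\{1,w_t/c\},\qquad w_{t+1}=w_t+u(a_t,\beta_t).$$

**Proposition 2.** *Suppose that (1) is an equality for every policy. Let $0<\epsilon\le c$ and $J=\min\{\lceil\log_\Phi(c/\epsilon)\rceil,T\}$. Then $\overline\pi$ is $\epsilon$-safe, it maximizes $V^C$ among $\epsilon$-safe policies, and*
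$$dJ-c\,\Phi^2\ \le\ \overline V^C-V^C(\overline\pi)\ \le\ dJ+d.$$

*Proof.* Against any opponent, $w_{t+1}\ge w_t-ca_t\ge0$. The expected total reward is therefore $E[w_{T+1}]-\epsilon\ge-\epsilon$, so $\overline\pi$ is $\epsilon$-safe.

From now on, $a_t$ and $w_t$ refer to play against $p^C(\overline\pi)$. There $w_{t+1}=w_t+da_{t-1}$ with $a_{-1}=0$, so both sequences are nondecreasing.

Let $\pi$ be any $\epsilon$-safe policy. A switch to defection in round $t$ shows that $c\alpha_t\le\epsilon+G_{t-1}$, where $G_{-1}=0$. If $\alpha_s\le a_s$ for all $s<t$, the right side is at most $w_t$, so $\alpha_t\le a_t$. Hence $\alpha_t\le a_t$ for all $t$, and $V^C(\pi)\le V^C(\overline\pi)$.

The lower bound is (4) with $k=J$, since $\overline V^C=dT$ and $\epsilon\Phi^J<c\Phi$.

For the upper bound, the loss equals $d\sum_{t<T}(1-a_t)$. We are done if $J=T$ or $a_J=1$. Otherwise, a switch in any round $t\le J$ leaves $\overline\pi$ with capital exactly $0$, after which it defects. The bounds on $X$ in (5) and (6) are then attained for $k=J$, and equating them gives
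$$\epsilon\,\Phi^{J+1}=w_{J+1}+(\Phi-1)\,c\,a_J\le\Phi\,w_{J+1}.$$
Thus $w_{J+1}\ge\epsilon\Phi^J\ge c$, and $a_t=1$ for all $t>J$. ∎

When $c=1$ we have $J=I$, and the right side of (2) is at least $dI-\Phi^3$. So $\overline\pi$ meets the published bound to within $d+\Phi^3$, uniformly in $\epsilon$ and $T$. No policy meets it exactly, because (4) is strictly stronger.

## 5 Necessity of the Corrections

**Baseline.** Suppose we do not subtract $P$, and $P>0$, as in both games of [1]. Constant defection is $\epsilon$-safe for every $\epsilon$ and earns $P$ per round against the threshold belief. For small $\epsilon$ we have $I=T$, and (2) says that its value is at most $d\epsilon\sum_{t=0}^T\Phi^t$. This fails as $\epsilon\to0$.

**Unit.** Take $(R,S,\theta,P)=(\frac47,-\frac17,\frac67,0)$, $d=\frac67$, $\epsilon=\frac17$ and $T=1$. Then $\Phi=3$ and $I=1$. Let the opponent defect in round $0$ and cooperate in round $1$ exactly when $\alpha_0=1$. Cooperating and then defecting is $\epsilon$-safe, satisfies (1) and (3), and earns $\frac57$. Inequality (2) allows only $\frac{24}{49}$.

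The last two examples use $(R,S,\theta,P)=(4,-1,5,0)$ and $d=1$, so $\Phi$ is the golden ratio. Since $u(a,0)\le0$ and $u(a,1)\ge4$, a belief can choose $\beta_0,\beta_1,\dots$ in turn so that each $E[r_t]$ takes any prescribed value in $[0,1]$. In particular, the hypothesis of Proposition 2 can be satisfied.

**Rate.** Let $\epsilon=\Phi^{-5}$ and $T=100$, so $I=5$. Let $a_t$ be the schedule from Proposition 2, and let the belief pay $E[r_t]=\min\{\alpha_{t-1},a_{t-1}\}$. Then (1) holds and $\overline\pi$ is optimal among all policies, so the left side of (2) is $0$. But $\overline V^C\ge94$, so the right side is at least $4.7-\Phi^3>0$.

**Observation.** Let (1) be an equality for every policy, but reveal only realized actions. Then $\alpha_{s-1}=u(\alpha_s,\beta_s)\ge4\beta_s-\alpha_s$. The probability that an $\epsilon$-safe policy cooperates in round $t$ having seen only defections is at most $\epsilon$. Hence
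$$\alpha_t\le\epsilon+\sum_{s<t}\beta_s\le\epsilon+\tfrac12\sum_{s<t}\alpha_s,$$
which gives $\alpha_t\le\epsilon(3/2)^t$. For large $T$, the loss $\sum_{t<T}(1-\alpha_t)$ is then at least $\log_{3/2}(1/\epsilon)-3$. Since $3/2<\Phi$, this exceeds $I$ by an unbounded amount as $\epsilon\to0$. Proposition 1 remains valid here, but tightness fails even up to a constant.

## 6 Conclusion

The trade-off between safety and cooperation follows from one randomized opponent, and $1/\Phi$ is the loyalty probability at which cooperation becomes a fair bet. This view gives a smaller error term and shows that reinvesting all risk capital achieves the best possible growth rate. The exact trade-off when only realized actions are observed is not determined here.
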